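# A Deterministic Approximation Scheme for the Reliability of Subcritical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *st*-reliability of a network is the probability that an operating path leads from $s$ to $t$ when arcs operate independently. In a highly unreliable network it can be exponentially small, and known polynomial-time schemes for approximating it to relative error $\epsilon$ are Monte Carlo schemes. We give a deterministic fully polynomial scheme for the whole subcritical regime. If each of the $n$ nodes reaches at most $\chi$ nodes in expectation, the scheme uses $(n/\epsilon)^{O(\chi^3)}$ operations. It allows cycles, arbitrary degrees and arbitrary arc probabilities. When out-degrees are bounded and arc probabilities are small, the cost approaches linear in $n$. For networks of out-degree at most $d$ with a common arc probability $p$, the scheme is polynomial for every $p<1/d$, and we prove that such a scheme for any $p$ between $1/d$ and $1$ would derandomize the problem on all networks.

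## 1. Introduction

Relative error approximation is most useful when the quantity of interest is very small. A standard example is the chance that an infection starting at one node of a network reaches a given distant node, when each transmission is unlikely. Zenklusen and Laumanns [19] reduce this problem, for acyclic networks, to estimating the mean of a $[0,1]$ random variable. Jones [14], motivated by that reduction, lowers the number of samples needed to estimate the mean.

We show that when outbreaks have bounded expected size, the problem can be solved in polynomial time with no samples at all. To our knowledge, no deterministic fully polynomial scheme was known even for acyclic networks of bounded degree with a small constant arc probability.

There are two difficulties. First, although a typical outbreak is small, an outbreak that reaches $t$ may have to be enormous, so we cannot discard the large ones. Second, without a degree bound there are $n^{\Theta(\log n)}$ possible outbreaks of logarithmic size, so we cannot list the small ones.

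Section 2 states the problem and Section 3 describes existing algorithms. Section 4 deals with the first difficulty, by showing that a depth-first search may forget all but its recent past. Section 5 deals with the second, by constructing short lists that stand in for all possible pieces of a search. We give the scheme in Section 6 and bound its running time in Section 7. In Section 8 we show that the problem just above the threshold is as hard as the unrestricted problem.

## 2. Problem: Reliability Approximation to Specified Error

A network has nodes $1,\dots,n$, where $n\ge2$. Each arc $(u,v)$ operates independently with a rational probability $p_{uv}$. Absent arcs and loops have probability zero. Let $C(u)$ be the set of nodes reached from $u$ by operating paths, including $u$, and let

$$R(u,v)=\mathbb P(v\in C(u)),\qquad \chi=\max_u\mathbb E|C(u)|.$$

We call a family of networks *subcritical* if $\chi$ is bounded on it. Undirected networks are included, since replacing each edge by two independent opposite arcs preserves every $R(u,v)$ [5], and hence preserves $\chi$.

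Given $s$, $t$ and $\epsilon\in(0,1)$, we want a number $\hat R$ with $|\hat R-R(s,t)|\le\epsilon R(s,t)$. A deterministic algorithm that finds one in time polynomial in the input length and $1/\epsilon$ is called an FPTAS.

Exact computation is #P-hard even when $\chi\le2$. Indeed, with a common arc probability $p$ the reliability is a polynomial in $p$. Its values at points below $1/(2n)$ determine its value at $1/2$, which is #P-hard to compute [17].

Harris's inequality [13] says that increasing events of independent arcs are nonnegatively correlated. We use it in the form

$$R(u,v)R(v,w)\le R(u,w),\qquad\text{and so}\qquad \sum_vR(u,v)R(v,w)\le nR(u,w).\tag{1}$$

Finally, let $A(v)$ be the number of operating arcs with tail in $C(v)$, and put

$$\eta_K=\max_v\mathbb P(A(v)\ge K).$$

This tail probability will govern the cost of our scheme.

## 3. Existing Algorithms

The method of [19] simulates a $[0,1]$ variable whose mean $\mu_Z$ is $R(s,t)$ divided by the expected number of operating paths. The schemes of Dagum, Karp, Luby and Ross [9] and of Jones [14] then use at least $1/\mu_Z$ samples on average. This can be exponential for any fixed $p$. If $\ell$ diamonds, each made of two disjoint two-arc paths, are joined in series, then $\mu_Z=(1-p^2/2)^\ell$.

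Polynomial-time randomized schemes for acyclic networks were given by Feng and Guo [11] and by Amarilli, van Bremen and Meel [4]. Feng, Fu and Guo [10] recently gave one for all networks, with running time $\tilde O(m+n(n+P)\epsilon^{-2})$. Here $m$ is the number of arcs and $P$ is the sum of their probabilities.

Their work is the closest to ours. They restart depth-first searches from stored sets of visited nodes, treat nodes in roughly decreasing order of reliability, and use Harris's inequality. All three ideas appear below. Their stored sets, however, are random and may have linear size.

Correlation decay [18] and polynomial interpolation [16] give deterministic schemes for many weakly interacting models. The direct analogue here, restricting attention to a neighborhood of $s$, controls only absolute error. Goldberg and Jerrum [12] discuss the same obstacle for distant Ising correlations, and overcome it with a randomized algorithm.

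We also draw on three other ideas.

- Cutting a long subcritical connection into short pieces is the basis of Ornstein–Zernike theory on lattices [8].
- Compressing weighted families of small sets while preserving disjointness queries is the purpose of the representative counters of [15]. See also [3] for deterministic counting of short paths.
- Our compression step is the greedy form of Maurey's approximation argument [6].

## 4. A Search with Bounded Memory

Throughout Sections 4 and 5 we fix an integer $K\ge1$ and write $\eta=\eta_K$.

### 4.1. Recording a Search

Suppose the nodes of a set $D$ are marked and $v\notin D$. The *search from $(v,D)$* marks $v$, writes the letter $v^+$, and examines the arcs $(v,1),\dots,(v,n)$ in order. If $(v,j)$ operates and $j$ is marked, it writes $j^-$. If $(v,j)$ operates and $j$ is unmarked, it searches recursively from $j$, and we call $v$ the parent of $j$.

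The search visits exactly the nodes that $v$ reaches by operating paths avoiding $D$. No arc is examined twice, and each letter after the first corresponds to one operating arc.

For a word $\alpha$ in these letters, let $|\alpha|$ be its length and let

$$I(\alpha)=\{x: x^+\text{ occurs in }\alpha\},\qquad J(\alpha)=\{x:\text{some }x^-\text{ in }\alpha\text{ has no }x^+\text{ before it}\}.$$

Call $\alpha$ *simple* if no letter $x^+$ occurs twice. Say that $\alpha$ *fits* $D$ if it is simple, $I(\alpha)\cap D=\emptyset$ and $J(\alpha)\subseteq D$. The search from $(v,D)$ writes only words that fit $D$. A concatenation $\alpha\beta$ fits $D$ exactly when $\alpha$ fits $D$ and $\beta$ fits $D\cup I(\alpha)$.

We now define measures on words that describe the searches for all $D$ at once. Write $[\alpha]$ for the unit mass at $\alpha$ and $|\mu|$ for the total mass of $\mu$. Write $\mu\nu$ for the image of the product measure under concatenation.

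Let $E^0_{v,j}=0$, let $E^1_{v,1}=[v^+]$, and let $E^k_{v,1}=0$ for $k>1$. For $1\le k\le K$ and $1\le j\le n$, set

$$E^k_{v,j+1}=(1-p_{vj})E^k_{v,j}+p_{vj}E^{k-1}_{v,j}[j^-]+p_{vj}\sum_{i=1}^{k-1}E^i_{v,j}E^{k-i}_{j,n+1}.\tag{2}$$

Let $W^0_{vy}$ be the unit mass at the empty word if $v=y$, and zero otherwise. For $1\le k\le2K$, set

$$W^k_{vy}=\sum_u\ \sum_{\substack{0\le i\le K\\1\le k-i\le K}}p_{uy}\,W^i_{vu}E^{k-i}_{u,y}.\tag{3}$$

For $k\ge1$, both $E^k_{v,j}$ and $W^k_{vy}$ are supported on words of length $k$ that begin with $v^+$. We separate the short and the long words by putting

$$S_{vy}=\sum_{k=0}^KW^k_{vy},\qquad L_{vy}=\sum_{k=K+1}^{2K}W^k_{vy}.$$

For a node $y$ visited by a search, let $\omega(y)$ be the word written before $y^+$. Call $y$ *early* if $|\omega(y)|\le K$. Call $y$ an *exit* if it is not early but its parent $u$ is. An exit is *regular* if $|\omega(y)|-|\omega(u)|\le K$.

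**Lemma 1.** *Consider the search from $(v,D)$, and suppose $\alpha y^+$ fits $D$. Then*

$$S_{vy}(\alpha)=\mathbb P(y\text{ is early},\ \omega(y)=\alpha),\qquad L_{vy}(\alpha)=\mathbb P(y\text{ is a regular exit},\ \omega(y)=\alpha).$$

*Proof.* We first claim that if $\beta$ has length $k\le K$ and fits $D$, then $E^k_{v,j}(\beta)$ is the probability that the search has written exactly $\beta$ once it has dealt with $(v,1),\dots,(v,j-1)$.

Use induction on $k$ and then on $j$, for all $(v,D)$ together. In any splitting $\beta=\beta'\beta''$, the word $\beta'$ fits $D$ and the word $\beta''$ fits $D\cup I(\beta')$, which is the marked set after $\beta'$ is written. Thus $j$ is marked at that time if $\beta''=j^-$, and unmarked if $\beta''$ begins with $j^+$. Unexamined arcs are independent of the past. The three terms of (2) therefore give the probabilities of three disjoint cases: $(v,j)$ fails, it operates with $j$ marked, or it operates with $j$ unmarked. This proves the claim.

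The lemma now follows by induction on $|\alpha|$, the empty word corresponding to $y=v$. In (3), the term indexed by $(u,i)$ is the probability that $\omega(y)=\alpha$, the parent of $y$ is $u$, and $|\omega(u)|=i$. The limits on $i$ say that $u$ is early and that $|\omega(y)|-|\omega(u)|\le K$. Both conditions are automatic if $y$ is early. □

### 4.2. Forgetting

A *state* is a pair $(v,D)$ with $v\notin D$ and $|D|\le2K$. For each target $t$ define a function $H_t$ on states, and define an operator $Q$ on such functions, by

$$H_t(v,D)=S_{vt}\{\alpha:\alpha t^+\text{ fits }D\},\qquad (Qg)(v,D)=\sum_y\ \sum_{\alpha:\ \alpha y^+\text{ fits }D}L_{vy}(\alpha)\,g(y,I(\alpha)).\tag{4}$$

At an exit $y$, the true search continues from $(y,D\cup I(\alpha))$. The operator $Q$ continues from $(y,I(\alpha))$, so it forgets $D$.

An exit can exist only if $A(v)\ge K$. Hence $Q1\le n\eta$ by Lemma 1. When $n\eta<1$ we may define

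$$\Phi_t=\sum_{\ell\ge0}Q^\ell H_t,\qquad\text{which satisfies}\qquad\Phi_t=H_t+Q\Phi_t.$$

The next lemma turns the absolute bound $\eta$ into a bound on relative error, however small $R(s,t)$ may be.

**Lemma 2.** *Suppose $n^4\eta\le1/2$. For all states $(v,D)$ and all nodes $s,t$,*

$$\Phi_t(v,D)\le3nR(v,t),\qquad|\Phi_t(s,\emptyset)-R(s,t)|\le3n^5\eta\,R(s,t).$$

*Proof.* For any set $D$ not containing $v$, let $F_t(v,D)\le R(v,t)$ be the probability that the search from $(v,D)$ visits $t$. A visited node either is early or lies in the subtree of exactly one exit. Lemma 1 therefore gives

$$F_t=H_t+QF_t+a_t-b_t\tag{5}$$

on states. Here $a_t(v,D)$ is the probability that $t$ lies in the subtree of an exit that is not regular, and

$$b_t(v,D)=\sum_y\ \sum_{\alpha:\ \alpha y^+\text{ fits }D}L_{vy}(\alpha)\big(F_t(y,I(\alpha))-F_t(y,D\cup I(\alpha))\big)\ge0.$$

To bound $a_t$, fix the exit $y$ and its parent $u$. Four things must happen in turn: $u$ is visited, the search from $u$ writes more than $K$ letters before examining $(u,y)$, that arc operates, and the search from $y$ visits $t$. Their successive conditional probabilities are at most $R(v,u)$, $\eta$, $p_{uy}$ and $R(y,t)$. Since $p_{uy}\le R(u,y)$, (1) gives

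$$a_t(v,D)\le n^2\eta R(v,t).$$

We need two bounds on $b_t$. The first is

$$b_t(v,D)\le(QF_t)(v,D)\le\sum_yR(v,y)R(y,t)\le nR(v,t).$$

For the second, note that if deleting $D$ destroys an operating path to $t$, then some node of $D$ reaches $t$. With $Q1\le n\eta$ this shows that

$$b_t(v,D)\le n\eta\sum_{x\in D}R(x,t).$$

This bound is poor for an arbitrary $D$, but it is good on average for a set produced by a search. In the search from $(v,D)$, the expected number of regular exits $y$ with $x\in I(\omega(y))$ is at most $nR(v,x)$. Hence

$$(Qb_t)(v,D)\le n\eta\sum_xnR(v,x)R(x,t)\le n^3\eta R(v,t).$$

Solving (5) gives $\Phi_t-F_t-b_t=\sum_{\ell\ge0}Q^\ell(Qb_t-a_t)$. Because $H_v(v,D)=1$, the bounds above imply $|Qb_t-a_t|\le n^3\eta\sum_xR(x,t)H_x$. It follows that

$$|\Phi_t-F_t-b_t|\le n^3\eta\sum_xR(x,t)\Phi_x.\tag{6}$$

Clearly $\Phi_t(v,D)=0$ when $R(v,t)=0$. So there is a least finite $M$ such that $\Phi_t(v,D)\le MR(v,t)$ for all states and all targets. By (1), the right side of (6) at $(v,D)$ is at most $n^4\eta MR(v,t)$. Thus $M\le1+n+M/2$, and $M\le2(n+1)\le3n$.

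For the second claim, apply (6) at $(s,\emptyset)$, where $F_t=R(s,t)$ and $b_t=0$. □

### 4.3. Total Mass

The measures $S_{vy}$ and $L_{vy}$ also give mass to words that no search could write. Their total mass is nevertheless comparable to the reliability. Put $\Lambda=2^{6K}$.

**Lemma 3.** *For all $v$ and $y$,*

$$\sum_{k\le K}|E^k_{v,n+1}|\le\Lambda,\qquad|S_{vy}|+|L_{vy}|\le\Lambda R(v,y).$$

*Proof.* We show by induction on $h\le K$ that

$$\sum_{k\le h}4^{-k}|E^k_{v,j}|\le\frac14\prod_{i<j}\Big(1-\frac{p_{vi}}2\Big).\tag{7}$$

This is clear for $h=0$ and for $j=1$. By (2) and the case $h-1$, passing from $j$ to $j+1$ multiplies the left side by at most $1-p_{vj}+p_{vj}(1/4+1/4)$. This proves (7), and the first claim follows.

Now toss a fair coin for each arc, and let each node point along its first outgoing arc that both operates and shows heads, if there is one. Node $u$ points to $y$ with probability

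$$q_{uy}=\frac{p_{uy}}2\prod_{i<y}\Big(1-\frac{p_{ui}}2\Big).$$

The matrix $q$ has row sums at most one. Unrolling (3) takes at most $K+1$ steps, and by (7) a step from $u$ to $y$ contributes at most $q_{uy}/2$ to the weighted mass. Therefore

$$\sum_{k\le2K}4^{-k}|W^k_{vy}|\le\sum_{r=0}^{K+1}2^{-r}(q^r)_{vy}.$$

The $q$-weight of a self-avoiding path from $v$ to $y$ is the probability that the pointers follow it. These events are disjoint and each implies $y\in C(v)$. Such paths therefore have total weight at most $R(v,y)$.

By loop erasure, a walk of length $r$ consists of a self-avoiding path, of length $i$ say, and a closed walk at each of its $i+1$ nodes. There are $\binom ri\le2^r$ choices for the lengths of the closed walks. The closed walks of a given length at a given node have total weight at most one. Hence $(q^r)_{vy}\le2^rR(v,y)$, and

$$|S_{vy}|+|L_{vy}|\le16^K(K+2)R(v,y)\le\Lambda R(v,y).\qquad\square$$

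## 5. A Deterministic Substitute for Sampling

The measures in (2) and (3) can be supported on $n^{\Theta(K)}$ words. However, each word interacts with the rest of the computation only through questions about $O(K)$ nodes at a time. We replace each measure by a short list that answers these questions almost correctly.

A *test* is a set of words of the form

$$T(X,Y,Z)=\{\alpha\text{ simple}:X\subseteq I(\alpha),\ I(\alpha)\cap Y=\emptyset,\ J(\alpha)\subseteq Z\}.$$

Its *order* is $|X\cup Y\cup Z|$. The empty set counts as a test of order zero. For example, the words that fit $D$ form the test $T(\emptyset,D,D)$.

Let $\mu$ and $\hat\mu$ be measures on words of length $k\le2K$. Call $\hat\mu$ a *$\sigma$-copy* of $\mu$ if $|\hat\mu|=|\mu|$ and

$$|\hat\mu(T)-\mu(T)|\le\sigma|\mu|\quad\text{for every test }T\text{ of order at most }7K-k.$$

A nonnegative combination of $\sigma$-copies is a $\sigma$-copy of the same combination of the originals. A $\sigma'$-copy of a $\sigma$-copy is a $(\sigma+\sigma')$-copy. Errors also add under concatenation.

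**Lemma 4.** *Let $\mu$ and $\nu$ be measures on words of lengths $k$ and $k'$, with $k+k'\le2K$. If $\hat\mu$ is a $\sigma$-copy of $\mu$ and $\hat\nu$ is a $\sigma'$-copy of $\nu$, then $\hat\mu\hat\nu$ is a $(\sigma+\sigma')$-copy of $\mu\nu$.*

*Proof.* Let $T=T(X,Y,Z)$ and fix a word $\gamma$. We have $J(\alpha\gamma)=J(\alpha)\cup(J(\gamma)\setminus I(\alpha))$, and similarly for $\gamma\alpha$. So each of the following identities holds whenever its left side is nonempty:

$$\begin{aligned}\{\alpha:\alpha\gamma\in T\}&=T\big((X\setminus I(\gamma))\cup(J(\gamma)\setminus Z),\ Y\cup I(\gamma),\ Z\big),\\ \{\alpha:\gamma\alpha\in T\}&=T\big(X\setminus I(\gamma),\ Y\cup I(\gamma),\ Z\cup I(\gamma)\big).\end{aligned}$$

Fixing one factor $\gamma$ thus leaves a test on the other factor, and raises the order by at most $|\gamma|$. Now write $\hat\mu\hat\nu-\mu\nu=(\hat\mu-\mu)\hat\nu+\mu(\hat\nu-\nu)$. On a test of order at most $7K-k-k'$, the two terms have absolute values at most $\sigma|\mu||\nu|$ and $\sigma'|\mu||\nu|$. □

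**Lemma 5.** *Let $\mu$ be an explicitly listed measure on words of length $k\le2K$, and let $N$ be a positive integer. A $(2^{15K}/\sqrt N)$-copy of $\mu$ supported on at most $N$ words can be found deterministically, in time polynomial in $N$, $2^K$ and the size of the list.*

*Proof.* Assume $\mu\ne0$. Give each word a vector $\phi(\alpha)$, indexed by pairs of node sets, with

$$\phi_{U,B}(\alpha)=\mathbb 1(\alpha\text{ simple},\ U\subseteq I(\alpha),\ J(\alpha)=B).$$

It has at most $4^K$ nonzero entries, and we store only these. Let $\bar\phi$ be its mean under $\mu/|\mu|$. Starting from $g_0=0$, choose $\alpha_i$ in the support of $\mu$ to minimize the Euclidean norm of

$$g_i=g_{i-1}+\phi(\alpha_i)-\bar\phi.$$

If $\alpha_i$ were drawn from $\mu/|\mu|$, the expected squared norm would be at most $\|g_{i-1}\|^2+4^K$. The minimizer does at least as well, so $\|g_N\|^2\le4^KN$.

Let $\hat\mu=(|\mu|/N)\sum_{i\le N}[\alpha_i]$. The integrals of any one $\phi_{U,B}$ under $\hat\mu$ and $\mu$ differ by at most $2^K|\mu|/\sqrt N$. By inclusion and exclusion,

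$$\mathbb 1_{T(X,Y,Z)}=\sum_{B\subseteq Z}\ \sum_{Y'\subseteq Y}(-1)^{|Y'|}\phi_{X\cup Y',B}.$$

For a test of order at most $7K$, this sum has at most $2^{14K}$ terms. □

Given $\zeta\in(0,1)$, put

$$N=\big\lceil(12n^42^{28K}/\zeta)^2\big\rceil.\tag{8}$$

Run recursions (2) and (3), keeping their initial values exact and replacing each newly computed measure by its copy from Lemma 5. Call the results $\hat E$ and $\hat W$. Define $\hat S$, $\hat L$, $\hat H_t$ and $\hat Q$ from them by the same formulas as before.

**Lemma 6.** *Let $\sigma=\zeta/(4n^3\Lambda^2)$. Every $\hat E^k_{v,j}$ and $\hat W^k_{vy}$ is a $\sigma$-copy of the corresponding exact measure. If $n^4\eta\le1/2$, then at every state $(v,D)$,*

$$\hat Q1\le n(\eta+\zeta),\qquad|\hat H_t+\hat Q\Phi_t-\Phi_t|\le\zeta R(v,t).$$

*Proof.* Let $\theta=2^{15K}/\sqrt N$. By Lemmas 4 and 5 and induction along (2), $\hat E^k_{v,j}$ is a $((k-1)n+j-1)\theta$-copy. Induction along (3) then shows that $\hat W^k_{vy}$ is a $k(n+1)\theta$-copy. All these errors are at most $3Kn\theta$, which is at most $\sigma$ by (8).

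By Lemma 3, every test $T$ of order at most $5K$ therefore satisfies

$$|\hat S_{vy}(T)-S_{vy}(T)|\le\sigma\Lambda R(v,y),\qquad|\hat L_{vy}(T)-L_{vy}(T)|\le\sigma\Lambda R(v,y).\tag{9}$$

The set $\{\alpha:\alpha y^+\text{ fits }D\}$ is such a test. This gives the bound on $\hat Q1$, and also $|\hat H_t-H_t|\le\sigma\Lambda R(v,t)$.

It remains to bound $(\hat Q-Q)\Phi_t$. Fix $y$, and expand the function

$$\alpha\mapsto\mathbb 1(\alpha y^+\text{ fits }D)\,\Phi_t(y,I(\alpha))$$

using $\Phi_t=H_t+Q\Phi_t$ and (4). It becomes a nonnegative combination of the indicators of the sets

$$\{\alpha:\alpha y^+\text{ fits }D,\ \gamma\text{ fits }I(\alpha)\}.$$

The words $\gamma$ are the simple words of two kinds: $\gamma=\beta t^+$, with coefficient $S_{yt}(\beta)$, and $\gamma=\beta z^+$, with coefficient $L_{yz}(\beta)\Phi_t(z,I(\beta))$. These coefficients do not depend on $\alpha$, because $Q$ forgets $I(\alpha)$.

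Each such $\gamma$ begins with $y^+$ and has at most $2K+1$ letters. The corresponding set is empty or equals $T(J(\gamma),D\cup I(\gamma),D)$, a test of order at most $4K+1\le5K$. By Lemmas 2 and 3 and (1), the coefficients sum to at most $(1+3n^2)\Lambda R(y,t)$. Applying (9) and summing over $y$ gives

$$|(\hat Q-Q)\Phi_t|\le n(1+3n^2)\sigma\Lambda^2R(v,t).$$

Adding the error in $\hat H_t$ gives a total of at most $4n^3\sigma\Lambda^2R(v,t)=\zeta R(v,t)$. □

## 6. A New Approximation Scheme

The scheme has three steps. The first finds out how much memory the network requires. The second builds the short lists. The third moves weight through the network, treating each node at most once.

**Algorithm 1.** (Deterministic Approximation Scheme).

Inputs: a network, a source $s$, and an error parameter $\epsilon\in(0,1)$.

Output: an estimate $\hat R(t)$ of $R(s,t)$ for every node $t$.

Let $\zeta=\epsilon/(40n^5)$.

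**Step 1:** For $K=1,2,\dots$, compute the measures $\hat E$ of Section 5 and the number

$$\hat\eta_K=\max_v\Big(1-\sum_{k\le K}\hat E^k_{v,n+1}\{\alpha:\alpha\text{ fits }\emptyset\}\Big).$$

Stop at the first $K$ with $\hat\eta_K\le2\zeta$.

**Step 2:** For this $K$, compute all $\hat S_{vy}$ and $\hat L_{vy}$.

**Step 3:** Give the state $(s,\emptyset)$ weight $\pi(s,\emptyset)=1$. Set all other weights and all $\hat R(t)$ to zero. While some unprocessed node has positive total weight $\sum_D\pi(v,D)$, choose such a node $v$ of greatest total weight and declare it processed. For each $D$ with $\pi(v,D)>0$:

- Add $\pi(v,D)\hat H_t(v,D)$ to $\hat R(t)$, for each $t$.
- For each $y$ and each $\alpha$ in the support of $\hat L_{vy}$ such that $\alpha y^+$ fits $D$, send the weight $\pi(v,D)\hat L_{vy}(\alpha)$ to the state $(y,I(\alpha))$. Add it to that state's weight if $y$ is unprocessed, and discard it otherwise.

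**Theorem 1.** *On every network, Algorithm 1 returns estimates with $|\hat R(t)-R(s,t)|\le\epsilon R(s,t)$ for all $t$. Let $K^*$ be the least $K$ with $\eta_K\le\epsilon/(40n^5)$. The algorithm uses $2^{O(K^*)}(n/\epsilon)^{O(1)}$ arithmetic operations on rationals of polynomial length.*

*Proof.* The search from $(v,\emptyset)$ writes $1+A(v)$ letters. By the claim in the proof of Lemma 1, the formula in Step 1 would give exactly $\eta_K$ if $E$ replaced $\hat E$. Lemmas 3 and 6 then give $|\hat\eta_K-\eta_K|\le\sigma\Lambda\le\zeta$.

Step 1 therefore stops at some $K\le K^*\le n^2$ with $\eta=\eta_K\le3\zeta$. In particular $n^4\eta\le1/2$, so Lemmas 2 and 6 apply in full. They give $\hat Q1\le\kappa$, where $\kappa=4n\zeta\le1/2$.

Let $\pi_v$ be the total weight of $v$ when it is chosen, or zero if it never is. At that moment the total weight waiting to be processed is at most $n\pi_v$. If $U$ is the total weight sent from then on, we have $U\le\kappa(n\pi_v+U)$. The weight discarded at $v$ is thus at most $2n\kappa\pi_v$.

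Fix $t$ and follow the quantity

$$\hat R(t)+\sum_{v\text{ unprocessed}}\ \sum_D\pi(v,D)\Phi_t(v,D).$$

It starts at $\Phi_t(s,\emptyset)$ and ends at the output $\hat R(t)$. Apart from discards, processing $v$ changes it by at most $\zeta\pi_vR(v,t)$, by Lemma 6. Each unit of weight discarded at $v$ changes it by at most $3nR(v,t)$, by Lemma 2. Since $\zeta+6n^2\kappa\le25n^3\zeta$, the second part of Lemma 2 gives

$$|\hat R(t)-R(s,t)|\le9n^5\zeta R(s,t)+25n^3\zeta\sum_v\pi_vR(v,t).$$

By Lemma 3, $\hat S_{vy}$ and $\hat L_{vy}$ vanish when $R(v,y)=0$, so $\hat R(t)=0$ when $R(s,t)=0$. Let $M$ be least such that $\hat R(t)\le MR(s,t)$ for all $t$. As $\hat H_v(v,D)\ge1$, we have $\pi_v\le\hat R(v)\le MR(s,v)$. Using (1) and $n\ge2$, we obtain

$$|\hat R(t)-R(s,t)|\le\frac{9+12.5M}{40}\,\epsilon R(s,t).$$

This holds for every $t$, so $M\le1+(9+12.5M)/40$, which forces $M<2$. The relative error is then at most $34\epsilon/40$.

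For the cost, each value of $K$ requires $O(n^2K)$ measures. Each has $O(nKN^2)$ words before it is compressed, and $N=2^{O(K)}(n/\epsilon)^{O(1)}$. At most $1+n^2KN$ states receive weight in Step 3. This gives the operation count.

Finally, compression preserves total mass exactly. Every stored weight of a word is therefore a multiple of $1/N$ times the mass of an exact measure. That mass is at most $\Lambda$, and it is an integer polynomial of degree $O(nK)$ in the $p_{uv}$. Step 3 has at most $n$ rounds, so all numbers have polynomial length. □

## 7. Bounds on the Running Time

To bound $K^*$ we show that a bounded mean outbreak size forces an exponential tail. The first half of the proof is the tree-graph argument of Aizenman and Newman [2], written out for directed networks with unequal probabilities.

**Lemma 7.** *For all positive integers $k$ and $K$,*

$$\eta_K\le2e^{-k/(2\chi^2)}+2^{-K}e^{k\chi}.$$

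*Proof.* We use the van den Berg–Kesten inequality [7]: the probability that several increasing events are witnessed by disjoint sets of operating arcs is at most the product of their probabilities.

Suppose $x_1,\dots,x_r\in C(v)$, where $r\ge2$ and repetitions are allowed. Take a tree of operating arcs, directed away from $v$, that contains these nodes. Let $u$ be their last common ancestor. If some $x_i$ equals $u$, split that index off from the rest. Otherwise split off the indices in the subtree of the child of $u$ that contains $x_1$.

Both groups are nonempty. The events that $v$ reaches $u$, that $u$ reaches the first group, and that $u$ reaches the second group have disjoint witnesses. Summing over the $x_i$, over $u$ and over unordered splittings shows that $m_r=\max_v\mathbb E|C(v)|^r/r!$ satisfies

$$m_1=\chi,\qquad m_r\le\frac\chi2\sum_{i=1}^{r-1}m_im_{r-i}.$$

Let $z=1/(2\chi^2)$ and $G_r=\sum_{i=1}^rm_iz^i$. Then $G_r\le\chi z+(\chi/2)G_{r-1}^2$, so $G_r\le1/\chi\le1$ by induction. Hence $\mathbb Ee^{z|C(v)|}\le2$, and $\mathbb P(|C(v)|>k)\le2e^{-kz}$.

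Now explore $C(v)$ by revealing all the outgoing arcs of one node at a time. Given the past, the number $X$ of operating arcs out of the next node $u$ satisfies $\mathbb E2^X\le\exp(\sum_wp_{uw})\le e^\chi$. By Markov's inequality, the first $k$ nodes (or all of them, if there are fewer) have $K$ or more operating arcs with probability at most $2^{-K}e^{k\chi}$. Adding the two bounds proves the lemma. □

We can now state the main result.

**Theorem 2.** *Algorithm 1 uses $(n/\epsilon)^{O(\chi^3)}$ arithmetic operations. It is therefore an FPTAS for st-reliability on every subcritical family of networks, directed or undirected.*

*Proof.* In Lemma 7 take $k=\lceil2\chi^2\ln(4/\zeta)\rceil$ and $K=\lceil(k\chi+\ln(2/\zeta))/\ln2\rceil$. Then $\eta_K\le\zeta$, so $K^*=O(\chi^3\ln(n/\epsilon))$. Apply Theorem 1. □

**Corollary 1.** *There is an FPTAS for st-reliability on each of the following families.*

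1. *Networks with $\sum_wp_{vw}\le\rho$ for every $v$, for any fixed $\rho<1$.*
2. *Undirected networks of maximum degree $\Delta\ge3$ with edge probabilities at most $p$, for any fixed $p<1/(\Delta-1)$.*
3. *Finite subgraphs of $\mathbb Z^d$ with edge probabilities at most $p$, for any fixed $d$ and any fixed $p$ below the critical probability of bond percolation on $\mathbb Z^d$.*

*Proof.* A union bound over paths gives $\chi\le1/(1-\rho)$ in the first case and $\chi\le1+\Delta p/(1-(\Delta-1)p)$ in the second. In the third, $\chi$ is at most the expected cluster size on the whole lattice, which is finite at every $p$ below the critical probability [1]. □

The exponent in Theorem 2 is large. For sparse and highly unreliable networks we can omit the compression, and the scheme becomes much faster.

**Theorem 3.** *For every $d$ and every $c>0$ there is $p_0>0$ with the following property. If a network, given by adjacency lists, has out-degrees at most $d$ and arc probabilities at most $p_0$, then all reliabilities from a given source can be approximated deterministically to relative error $\epsilon$ in $O(n(n/\epsilon)^c)$ arithmetic operations.*

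*Proof.* Until it finds its $K$th operating arc, a search visits at most $K$ nodes, and so examines at most $dK$ arcs of the network. Thus

$$\eta_K\le\binom{dK}Kp_0^K\le(edp_0)^K.$$

Suppose $edp_0<1$. Replace Step 1 by the choice $K=\lceil\ln(1/\zeta)/\ln(1/(edp_0))\rceil$, and use the exact measures in Step 2. The error analysis in Theorem 1 still applies.

For fixed $v$, each nonzero term in the expansion of (2) or (3) is described by an ordered tree with at most $2K$ edges. Each edge carries a sign and one of at most $d$ choices of arc. There are $(2d)^{O(K)}$ such trees. Skipping absent arcs and zero measures, we can compute all the measures in $n(2d)^{O(K)}$ operations.

The same count shows that at most $n(2d)^{O(K)}$ states receive weight. Each is handled at most once, at cost $(2d)^{O(K)}\ln n$, if weights are kept in search trees. For small enough $p_0$, the factors $(2d)^{O(K)}$ together are $O((n/\epsilon)^{c/2})$. □

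On these networks the bound for the randomized scheme of [10] is $\tilde O(n^2\epsilon^{-2})$. Taking $c<1$, Theorem 3 improves the dependence on both $n$ and $\epsilon$.

## 8. Networks Above the Threshold

Let $\mathcal N(d,p)$ be the family of networks with out-degrees at most $d$ in which every arc has probability $p$. In-degrees are unrestricted. Corollary 1 gives an FPTAS on $\mathcal N(d,p)$ for every $p<1/d$. Going beyond $1/d$ would settle the general problem.

**Theorem 4.** *Fix $d\ge2$ and a rational $p\in(1/d,1)$. If st-reliability has an FPTAS on $\mathcal N(d,p)$, then it has an FPTAS on all networks.*

*Proof.* Take any network and let $\lambda=\epsilon/(12n)$. Lowering each arc probability to no less than $a$ times its value leaves at least $a^n$ times the reliability. This is because a chosen operating path survives the additional independent failures with probability at least $a^n$. At the cost of a factor $(1-\lambda)^n$, we may therefore assume that every $p_{uv}\le1-\lambda$.

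*A branching estimate.* Let $Z_h$ be the size of generation $h$ in a branching process with $\mathsf{Bin}(d,p)$ offspring. Since $dp>1$, there is a rational constant $c>0$ with $\vartheta_h:=\mathbb P(Z_h>0)\ge c$ for all $h$. Let $f_h$ be the $h$th iterate of $f(x)=(1-p+px)^d$. For any integer $B\ge2$,

$$\mathbb P(0<Z_h<B)\le e\big(f_h(1-1/B)-f_h(0)\big).$$

Since $f'(1)>1$, the iterates of $1-1/B$ leave a fixed neighborhood of $1$ within $O(\ln B)$ steps. After that, both sequences of iterates converge geometrically to the extinction probability, at which $f'<1$. So some $h=O(\ln(B/\lambda))$ satisfies

$$\mathbb P(Z_h\ge B)\ge(1-\lambda)\vartheta_h.$$

*Connectors.* Let $M=d^g$ be the least power of $d$ that is at least $n\lceil1/(pc\lambda^2)\rceil$. Put $B=\lceil p^{-g}\ln(M/\lambda)\rceil$ and choose $h$ as above. Replace each original node by $M$ nodes, called its *ports*.

A *connector* into $w$ is a path of $\ell\ge0$ arcs followed by a complete $d$-ary tree of depth $h+g$, directed away from its root. The $M$ leaves below each node of depth $h$ are identified with the $M$ ports of $w$. All its arcs have probability $p$.

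Put $r=p^\ell\vartheta_h$. The start of a connector reaches some port of $w$ with probability at most $r$. Since $M(1-p^g)^B\le\lambda$, it reaches all of them with probability at least $(1-\lambda)^2r$.

*Simulating an arc.* For an original arc $(v,w)$ of probability $x>0$, take the least $\ell$ with $r\le\lambda x$. Then $r\ge pc\lambda x$. Take the least $j$ with $x':=1-(1-r)^j\ge x$. We have $x'\le x+r\le(1+\lambda)x$. Because $-\ln(1-x)\le x/\lambda$, we also have $j\le\lceil1/(pc\lambda^2)\rceil$.

Start $j$ connectors into $w$ at previously unused ports of $v$. The choice of $M$ leaves enough ports. The probability that one of them reaches some port is at most $(1+\lambda)x$. By concavity of $r\mapsto1-(1-r)^j$, the probability that one of them reaches all ports is at least $(1-\lambda)^2x$.

Finally, add a source $s'$ with one connector into $s$, having $\ell=0$, and let $t'$ be a port of $t$. The new network lies in $\mathcal N(d,p)$ and has size polynomial in the input length and $1/\epsilon$. The number $\vartheta_h=1-f_h(0)$ is computable exactly in polynomial time.

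Let $R'$ be the reliability from $s'$ to $t'$. Declaring an original arc operating when one of its connectors reaches some port gives an upper bound on $R'$. Requiring a connector to reach all ports gives a lower bound. Hence, in terms of the original network,

$$(1-\lambda)^{3n+2}R(s,t)\le R'/\vartheta_h\le(1+\lambda)^nR(s,t).$$

Both factors lie within $\epsilon/3$ of one. An approximation of $R'$ to relative error $\epsilon/3$ therefore gives one of $R(s,t)$ to relative error $\epsilon$. □

## 9. Conclusions

We have given a deterministic relative error scheme for *st*-reliability that is correct on every network and runs in polynomial time throughout the subcritical regime. It needs no degree bound and no advance knowledge of $\chi$. On networks of bounded out-degree with sufficiently small arc probabilities, it also improves on the bound of [10] for Monte Carlo approximation. We have not optimized constants, and we make no claim about practical speed.

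We have not obtained an FPTAS for all networks. By Theorem 4, that problem is equivalent to its restriction to $\mathcal N(d,p)$ for any single rational $p\in(1/d,1)$. The critical case $p=1/d$ also remains open.

## References

[1] M. Aizenman and D. J. Barsky. Sharpness of the phase transition in percolation models. *Comm. Math. Phys.*, 108:489–526, 1987.

[2] M. Aizenman and C. M. Newman. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.*, 36:107–143, 1984.

[3] N. Alon and S. Gutner. Balanced families of perfect hash functions and their applications. *ACM Trans. Algorithms*, 6(3), 2010.

[4] A. Amarilli, T. van Bremen, and K. S. Meel. Conjunctive queries on probabilistic graphs: The limits of approximability. In *Proc. ICDT*, 2024.

[5] M. O. Ball. Complexity of network reliability computations. *Networks*, 10:153–165, 1980.

[6] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39:930–945, 1993.

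[7] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *J. Appl. Probab.*, 22:556–569, 1985.

[8] M. Campanino and D. Ioffe. Ornstein–Zernike theory for the Bernoulli bond percolation on $\mathbb Z^d$. *Ann. Probab.*, 30:652–682, 2002.

[9] P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*, 29(5):1484–1496, 2000.

[10] W. Feng, Y. Fu, and H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, revised version, 2026.

[11] W. Feng and H. Guo. An FPRAS for two terminal reliability in directed acyclic graphs. arXiv:2310.00938, 2023.

[12] L. A. Goldberg and M. Jerrum. Approximating pairwise correlations in the Ising model. arXiv:1810.05830, 2018.

[13] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

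[14] B. Jones. *A New Approximation Scheme for Monte Carlo Applications*. Senior thesis, Claremont McKenna College, 2017.

[15] D. Lokshtanov, S. Saurabh, and M. Zehavi. Efficient computation of representative weight functions with applications to parameterized counting. In *Proc. SODA*, 2021.

[16] V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.*, 46(6):1893–1919, 2017.

[17] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 8(3):410–421, 1979.

[18] D. Weitz. Counting independent sets up to the tree threshold. In *Proc. STOC*, 140–149, 2006.

[19] R. Zenklusen and M. Laumanns. High-confidence estimation of small s-t reliabilities in directed acyclic networks. *Networks*, 57(4):376–388, 2011.
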